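# The Optimal Balance between Accuracy and Correction for Inexact ADMM with Logarithmic–Quadratic Proximal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Liao and Yuan showed that the alternating direction method of multipliers with logarithmic-quadratic proximal regularization, applied to separable monotone variational inequalities, tolerates a constant relative error $\nu$ if every iteration is followed by a correction step. This paper determines how many corrections are needed. For $0<\nu\le 1/2$, the smallest gap that a deterministic method can guarantee, uniformly in the dimension, with $t$ iterations and $K$ corrections of any form is of order
$$\frac{D^2}{\min\{t,\ \nu^{-2}(1+K\ln(1/\nu))\}}.$$
Here $D$ bounds the initial distance to the solution set, and the method accesses the operators only through the inexact subproblem solutions. The implied constants depend only on the logarithmic weight and on a bound for the ratio of the penalty term to the proximal term. The upper bound is attained by two globally convergent algorithms, the second of which is used for sufficiently small $\nu$.

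**Keywords** Alternating direction method of multipliers · Logarithmic-quadratic proximal regularization · Relative error · Correction step · Convergence rate · Lower bound

## 1 Introduction

The alternating direction method of multipliers (ADMM) [1] can be regularized by the logarithmic-quadratic proximal (LQP) term of [2], which turns its complementarity subproblems into systems of equations [3, 4]. Li, Liao and Yuan [5] analyzed two inexact versions of this scheme. One has summable errors and no correction step. The other has a constant relative error and a correction after every iteration. Both have an ergodic $O(1/t)$ convergence rate. In [5, Sect. 2], the balance between accuracy and correction was regarded as a matter for each concrete application. We show that in the worst case it can be determined, up to constant factors, for the abstract model.

The closest earlier results describe the two ends of this balance. No correction is needed if the relative errors are summable [6] or square summable [7, 8]. For a constant relative error, Solodov and Svaiter [9] showed that the uncorrected proximal point method can diverge and that a projection after each iteration restores convergence. The ergodic $O(1/t)$ rate for the related extragradient correction is due to Monteiro and Svaiter [10]; see [11, 12] for Douglas–Rachford and ADMM versions. Other approaches change the error criterion [13] or regularize the problem [14]. We are not aware of an earlier bound on the number of corrections that a given tolerance requires.

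We allow a correction to be any replacement of the current iterate. For a tolerance $\nu\le1/2$, we prove that one correction in about $\nu^{-2}\ln(1/\nu)$ iterations preserves the $O(1/t)$ rate with a constant independent of $\nu$. We also prove that, in high dimension and over long horizons, no deterministic method based on these iterations can do so with a smaller order of corrections. A weighted deferred correction reaches the period $\nu^{-2}$. The additional logarithm is gained by restarting from an average.

Several of our tools have a history. Restarting from an average is used for a different purpose in [15]. Lemma 5.1 is an estimate of Brøndsted–Rockafellar type (cf. [16]), and the comparison of two proximal sequences in Lemma 5.2 is in the spirit of [17]. The lower bound uses a resisting oracle [18] and the signed cyclic shift of [19]. To these we add a planar rotation that the errors can amplify until it hides the rest of the problem.

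Section 2 describes the model and states the main theorem, and Sect. 3 collects the common estimates. The two algorithms are analyzed in Sects. 4 and 5. The lower bound and the main theorem are proved in Sect. 6, and Sect. 7 concludes.

## 2 Model and Motivation

As in [5], we seek $w^*\in\mathcal W:=\mathbb R^n_+\times\mathbb R^p_+\times\mathbb R^m$ such that
$$(w-w^*)^TQ(w^*)\ge0\quad\forall w\in\mathcal W,\qquad w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(w):=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}.\tag{1}$$
The mappings $f$ and $g$ are continuous and monotone on the respective orthants, so $Q$ is continuous and monotone on $\mathcal W$. The solution set $\mathcal W^*$ is assumed nonempty. We write $\mathcal W^\circ$ for the interior of $\mathcal W$.

Let $\mu\in\,]0,1[$, $r,s>0$ and $\nu\in\,]0,1/2]$, and let $H$ be a positive definite diagonal matrix. Put
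$$G:=\operatorname{diag}\big((1+\mu)rI,\ (1+\mu)sI+B^THB,\ H^{-1}\big).$$
Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm induced by $G$, and $P$ is the projection onto $\mathcal W$ in this norm. The Euclidean and spectral norms are denoted by $|\cdot|$.

An *inexact step* from $w^k\in\mathcal W^\circ$ returns $\tilde w^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k)\in\mathcal W^\circ$ and $\xi^k=(\xi_x^k,\xi_y^k,0)$ satisfying
$$f(\tilde x^k)-A^T[\lambda^k-H(A\tilde x^k+By^k-b)]+r\big[\tilde x^k-x^k+\mu\big(x^k-(x^k)^2/\tilde x^k\big)\big]+\xi^k_x=0,\tag{2}$$
$$g(\tilde y^k)-B^T[\lambda^k-H(A\tilde x^k+B\tilde y^k-b)]+s\big[\tilde y^k-y^k+\mu\big(y^k-(y^k)^2/\tilde y^k\big)\big]+\xi^k_y=0,\tag{3}$$
$$\tilde\lambda^k=\lambda^k-H(A\tilde x^k+B\tilde y^k-b),\tag{4}$$
$$|\xi_x^k|\le\nu r(1-\mu)|x^k-\tilde x^k|,\qquad |\xi_y^k|\le\nu s(1-\mu)|y^k-\tilde y^k|.\tag{5}$$
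Squares and quotients of vectors are taken componentwise. Algorithm 2 of [5] follows every such step by
$$w^{k+1}=(1-\sigma)w^k+\sigma P[w^k-\alpha_kd^k],\qquad d^k:=w^k-\tilde w^k-G^{-1}\xi^k,\tag{6}$$
with $\sigma\in\,]0,1[$ and a step-size $\alpha_k>0$. When $B^THB$ is not diagonal, the projection in (6) is in general a quadratic program over $\mathbb R^p_+$. This gives a practical reason to correct rarely.

**Definition 2.1** Let $t\ge1$ and $K\ge0$ be integers. A *$(t,K)$-method* is a deterministic procedure of the following kind.

- It is given $w^0\in\mathcal W^\circ$ and all data and parameters except $f$ and $g$.
- It takes at most $t$ inexact steps, the first from $w^0$, and observes each pair $(\tilde w^k,\xi^k)$.
- Between two steps it either sets $w^{k+1}=\tilde w^k$ or makes a *correction*, that is, chooses any other $w^{k+1}\in\mathcal W^\circ$. It makes at most $K$ corrections.
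- It outputs a point $\bar w\in\mathcal W$.

All of its decisions may depend on everything observed so far.

We measure accuracy by the gap used in [5, Sect. 4.3], with a general radius $D>0$:
$$\operatorname{Gap}_D(\bar w):=\sup\{(\bar w-w)^TQ(w)\mid w\in\mathcal W,\ \|w-\bar w\|\le D\}.$$
Fix $\mu,\nu,r,s,D$ and a number $\kappa\ge0$. An *instance* consists of a problem (1) of any dimensions, a matrix $H$ with $|B^THB|\le\kappa s$, and a point $w^0\in\mathcal W^\circ$ with $\|w^0-w^*\|\le D$ for some $w^*\in\mathcal W^*$. Define
$$\mathcal E(t,K):=\inf\ \sup\ \operatorname{Gap}_D(\bar w).$$
The infimum is over all $(t,K)$-methods. The supremum is over all instances and all outcomes of the steps permitted by (2)–(5).

**Theorem 2.1** *There are constants $c=c(\mu)>0$ and $C=C(\mu,\kappa)$ such that, for all $\nu\in\,]0,1/2]$, $t\ge1$ and $K\ge0$,*
$$\frac{cD^2}{\Xi}\le\mathcal E(t,K)\le\frac{CD^2}{\Xi},\qquad \Xi:=\min\Big\{t,\ \frac{1+K\ln(1/\nu)}{\nu^2}\Big\}.$$

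In particular, when $\varepsilon/(\nu^2D^2)$ is sufficiently small, the optimal numbers of steps and of corrections needed to guarantee a gap $\varepsilon$ are of order
$$\frac{D^2}{\varepsilon}\qquad\text{and}\qquad\frac{\nu^2}{\ln(1/\nu)}\cdot\frac{D^2}{\varepsilon},$$
and one method attains both.

## 3 Preliminaries

### 3.1 Some Basic Definitions and Properties

Call $(u,q)$ a *graph pair* if $u\in\mathcal W$ and
$$(w-u)^TQ(u)\ge\langle q,w-u\rangle\quad\forall w\in\mathcal W.\tag{7}$$
For example, $(w^*,0)$ is a graph pair for each $w^*\in\mathcal W^*$. Since $Q$ is monotone, any two graph pairs satisfy $\langle q-q',u-u'\rangle\ge0$.

A continuous strongly monotone variational inequality on a nonempty closed convex set has a unique solution [20]. Hence, for any $z$ and $\tau>0$, there is a unique graph pair $(u,q)$ with $u+\tau q=z$. We write $u=J_\tau z$. The monotonicity of graph pairs gives
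$$\|J_\tau z-w^*\|\le\|z-w^*\|\quad\forall w^*\in\mathcal W^*,\qquad \|u-J_1u\|\le\|q\|\quad\text{for each graph pair }(u,q).\tag{8}$$

With an inexact step we associate
$$\bar\lambda^k:=\lambda^k-H(A\tilde x^k+By^k-b),\qquad \bar w^k:=(\tilde x^k,\tilde y^k,\bar\lambda^k),$$
the number $\rho_k\ge0$ given by
$$\rho_k^2:=(1-\mu)\big(r|x^k-\tilde x^k|^2+s|y^k-\tilde y^k|^2\big)+(\lambda^k-\bar\lambda^k)^TH^{-1}(\lambda^k-\bar\lambda^k),$$
and the function
$$\ell_k(w):=\tfrac12\big(\|w-\tilde w^k\|^2-\|w-w^k\|^2+\rho_k^2\big)-\langle G^{-1}\xi^k,w-\tilde w^k\rangle.\tag{9}$$
This function is affine, and its gradient with respect to $\langle\cdot,\cdot\rangle$ is the vector $d^k$ in (6). We also put
$$\chi:=\sqrt{(1+\mu+\kappa)/(1-\mu)}\ \ge1.$$

We use two facts from [5, Lemmas 3.1 and 4.2]. For any continuous monotone $f,g$ and any $w^k\in\mathcal W^\circ$, the exact step, with $\xi^k=0$, exists and is unique. It satisfies
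$$(w-\bar w^k)^TQ(\bar w^k)\ge\tfrac12\big(\|w-\tilde w^k\|^2-\|w-w^k\|^2+\rho_k^2\big)\quad\forall w\in\mathcal W.\tag{10}$$

**Lemma 3.1** *Every inexact step satisfies*
$$\ell_k(w)\le(w-\bar w^k)^TQ(\bar w^k)\le(w-\bar w^k)^TQ(w)\quad\forall w\in\mathcal W,\tag{11}$$
$$\|G^{-1}\xi^k\|\le\nu\rho_k,\qquad \|\tilde w^k-\bar w^k\|\le\|w^k-\bar w^k\|\le\chi\rho_k,\qquad \|\tilde w^k-\bar w^k\|\le\|w^k-\tilde w^k\|.\tag{12}$$

*Proof* The step is exact for the mappings $f+\xi_x^k$ and $g+\xi_y^k$. Apply (10) to these mappings and use $(\xi^k)^T\bar w^k=(\xi^k)^T\tilde w^k$. This gives the first inequality in (11), and the second is monotonicity.

By (5), $\|G^{-1}\xi^k\|^2\le|\xi_x^k|^2/r+|\xi_y^k|^2/s\le\nu^2\rho_k^2$. The bound $\|w^k-\bar w^k\|\le\chi\rho_k$ follows by comparing the three blocks. Finally,
$$\|\tilde w^k-\bar w^k\|^2=(y^k-\tilde y^k)^TB^THB(y^k-\tilde y^k),$$
which is one of the nonnegative summands of both $\|w^k-\bar w^k\|^2$ and $\|w^k-\tilde w^k\|^2$. □

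### 3.2 A Key Lemma

A *run of length $N$ from $z\in\mathcal W^\circ$* consists of $N$ inexact steps without correction. Within a run we use local indices, so that $w^0=z$ and $w^{k+1}=\tilde w^k$ for $0\le k<N$. Let
$$a_k:=1-k/N,\qquad \Lambda_N:=\sum_{k<N}a_k=(N+1)/2.$$
The *data* of the run are
$$d:=\sum_{k<N}a_kd^k,\quad \hat z:=\frac1{\Lambda_N}\sum_{k<N}a_k\tilde w^k,\quad \hat w:=\frac1{\Lambda_N}\sum_{k<N}a_k\bar w^k,\quad \ell:=\sum_{k<N}a_k\ell_k,\quad E:=\sum_{k<N}a_k\rho_k^2.$$
The gradient of $\ell$ is $d$, and (11) gives
$$\ell(w)\le\Lambda_N(w-\hat w)^TQ(w)\quad\forall w\in\mathcal W.\tag{13}$$
We call the run *short* if $N\le1/(4\nu^2)$.

**Lemma 3.2** *For every run and every $w\in\mathbb R^{n+p+m}$,*
$$\|w-z\|^2+2\ell(w)\ge\tfrac14\|w-\hat z\|^2+(1-2N\nu^2)E.\tag{14}$$
*If the run is short, then*
$$\|w^k-w^*\|^2\le\tfrac43\|z-w^*\|^2\quad\forall w^*\in\mathcal W^*,\ 0\le k\le N.\tag{15}$$

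*Proof* Summation by parts in (9) shows that the left-hand side of (14) equals
$$\frac1N\sum_{k<N}\|w-w^{k+1}\|^2+E-2\sum_{k<N}a_k\langle G^{-1}\xi^k,w-w^{k+1}\rangle.$$
By (12) and $a_k\le1$,
$$2a_k\langle G^{-1}\xi^k,w-w^{k+1}\rangle\le\frac1{2N}\|w-w^{k+1}\|^2+2N\nu^2a_k\rho_k^2.$$
By convexity,
$$\sum_{k<N}\|w-w^{k+1}\|^2\ge\sum_{k<N}a_k\|w-w^{k+1}\|^2\ge\frac N2\|w-\hat z\|^2.$$
These three relations prove (14).

By (11), $\ell_k(w^*)\le0$. Therefore
$$\|w^k-w^*\|^2\ge\|w^{k+1}-w^*\|^2+\rho_k^2-2\nu\rho_k\|w^{k+1}-w^*\|\ge(1-\nu^2)\|w^{k+1}-w^*\|^2.$$
For a short run, $(1-\nu^2)^N\ge3/4$, and (15) follows. □

### 3.3 Proof Framework of Convergence

Both algorithms work in cycles. Cycle $i$ begins with an inexact step from a point $z^i$, and we denote the value of $\rho$ for this step by $\rho^{(i)}$.

**Theorem 3.1** *Let $z^0\in\mathcal W^\circ$, $\sigma\in\,]0,1[$ and $\Lambda>0$. Suppose that cycle $i$ produces an affine function $\mathcal L_i$ with gradient $\nabla\mathcal L_i$ and a point $\check w^i\in\mathcal W$ such that*
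$$\mathcal L_i(w)\le\Lambda(w-\check w^i)^TQ(w)\quad\forall w\in\mathcal W,\tag{16}$$
$$\|w-z^i\|^2+2\mathcal L_i(w)\ge\tfrac14(\rho^{(i)})^2\quad\forall w\in\mathbb R^{n+p+m}.\tag{17}$$
*Let $z^{i+1}:=(1-\sigma)z^i+\sigma P[z^i-\nabla\mathcal L_i]$. Then $z^i\in\mathcal W^\circ$ for all $i$, the distance $\|z^i-w^*\|$ is nonincreasing for every $w^*\in\mathcal W^*$, and $\{z^i\}$ converges to a point of $\mathcal W^*$. Moreover, $\bar w_j:=\frac1j\sum_{i<j}\check w^i$ satisfies*
$$(\bar w_j-w)^TQ(w)\le\frac{\|z^0-w\|^2}{2\sigma\Lambda j}\quad\forall w\in\mathcal W.\tag{18}$$

*Proof* The points $z^i$ remain interior because $\sigma<1$. The left-hand side of (17) equals $\|w-(z^i-\nabla\mathcal L_i)\|^2$ plus its minimum value. Hence
$$\|w-(z^i-\nabla\mathcal L_i)\|^2\le\|w-z^i\|^2+2\mathcal L_i(w)-\tfrac14(\rho^{(i)})^2.$$
Using (16), the nonexpansiveness of $P$ and the convexity of $\|\cdot\|^2$, we get
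$$\|z^{i+1}-w\|^2\le\|z^i-w\|^2+2\sigma\Lambda(w-\check w^i)^TQ(w)-\tfrac\sigma4(\rho^{(i)})^2\quad\forall w\in\mathcal W.$$
Summing over $i<j$ gives (18). Taking $w=w^*$ shows that $\|z^i-w^*\|$ is nonincreasing and that $\rho^{(i)}\to0$.

Let a subsequence of $\{z^i\}$ converge to $z^\infty$, and consider the first step of each of its cycles. By (12), the points $\tilde w$ and $\bar w$ of these steps tend to $z^\infty$, and their errors tend to zero. The functions (9) of these steps thus tend to zero pointwise, so (11) gives $z^\infty\in\mathcal W^*$. Since $\|z^i-z^\infty\|$ is nonincreasing, the whole sequence converges to $z^\infty$. □

## 4 The First Algorithm

The first algorithm applies the correction (6) once per short run, along the weighted sum of the postponed directions.

### 4.1 Algorithm 1

**Step 0.** Choose $\sigma\in\,]0,1[$ and an integer $1\le N\le1/(4\nu^2)$. Let $z^0\in\mathcal W^\circ$ be the initial point and set $i=0$.

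**Step 1.** Perform a run of length $N$ from $z^i$, and compute $d$ and $\hat w$.

**Step 2.** Set $z^{i+1}:=(1-\sigma)z^i+\sigma P[z^i-d]$ and $\check w^i:=\hat w$. Increase $i$ by one and return to Step 1.

*Remark 4.1* The vectors $d$ and $\hat w$ can be accumulated during the run. For $\nu=0.05$, one correction per 100 iterations is enough. For $N=1$, Step 2 is (6) with $\alpha_k=1$.

### 4.2 Convergence and Convergence Rate

**Theorem 4.1** *Let $0<\nu\le1/2$. The sequence of all iterates of Algorithm 1 converges to a solution of (1). After $j$ cycles, that is, $t=jN$ steps,*
$$(\bar w_j-w)^TQ(w)\le\frac{\|z^0-w\|^2}{\sigma t}\quad\forall w\in\mathcal W.\tag{19}$$
*If $\|z^0-w^*\|\le D$ for some $w^*\in\mathcal W^*$, then $\operatorname{Gap}_D(\bar w_j)\le36D^2/(\sigma t)$.*

*Proof* Take $\mathcal L_i=\ell$ and $\Lambda=\Lambda_N$. Condition (16) is (13). Condition (17) follows from (14), since $1-2N\nu^2\ge1/2$ and $E\ge(\rho^{(i)})^2$. Theorem 3.1 gives (19) and $z^i\to z^\infty\in\mathcal W^*$. By (15) with $w^*=z^\infty$, the iterates inside the runs converge to $z^\infty$ as well.

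By the last inequality in (12),
$$\|\bar w^k-w^*\|\le\|w^k-w^*\|+2\|\tilde w^k-w^*\|.\tag{20}$$
With (15), this yields $\|\bar w_j-w^*\|\le4D$. Thus $\|z^0-w\|\le6D$ whenever $\|w-\bar w_j\|\le D$, and the last assertion follows from (19). □

*Remark 4.2* With a correction at every iteration, [5, Theorem 5.2 and Corollary 5.1] guarantee the bound $2\|z^0-w\|^2/(\sigma\gamma t)$, where $\gamma<2$ is a relaxation factor. The bound (19) is no larger, and it uses only $t/N$ corrections.

## 5 The Second Algorithm

In a run of length $L$, the errors can be amplified by a factor exponential in $\nu^2L$. We show that if the run starts from the average $\hat z$ of a short run, then the quantity being amplified is smaller than $\|\hat z-z\|^2$ by a power of $\nu$. This allows $\nu^2L$ to be of order $\ln(1/\nu)$. Throughout this section, $N$ and $L$ are integers and
$$\nu\le\nu_0:=10^{-6}\chi^{-4},\qquad N=\Big\lfloor\frac1{4\nu^2}\Big\rfloor,\qquad N\le L\le\frac{\ln(1/\nu)}{8\nu^2}.\tag{21}$$
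In particular, $N\ge0.24\,\nu^{-2}$ and $\sqrt N\ge8\chi^2$.

### 5.1 Algorithm 2

**Step 0.** Choose $\sigma\in\,]0,1[$ and $N,L$ as in (21). Let $z^0\in\mathcal W^\circ$ be the initial point. Set $\Lambda:=\frac12\Lambda_N+\frac1{16}\Lambda_L$ and $i=0$.

**Step 1.** Perform a run of length $N$ from $z^i$, with data $d,\hat z,\hat w,\ell,E$.

**Step 2.** Perform a run of length $L$ from $\hat z$, with data $d',\hat z',\hat w',\ell',E'$.

**Step 3.** Set
$$z^{i+1}:=(1-\sigma)z^i+\sigma P\big[z^i-\tfrac12d-\tfrac1{16}d'\big],\qquad \check w^i:=\frac1\Lambda\big(\tfrac12\Lambda_N\hat w+\tfrac1{16}\Lambda_L\hat w'\big).$$
Increase $i$ by one and return to Step 1.

*Remark 5.1* The point $\hat z$ is interior, being an average of interior points. The move to $\hat z$ counts as a correction in Definition 2.1. A cycle therefore contains two corrections, of which only one needs a projection.

### 5.2 Convergence

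We fix a cycle and write $z=z^i$. The first lemma finds a graph pair near $\hat z$ whose second component is small.

**Lemma 5.1** *Let $(u,q)$ be the graph pair with $u+\sqrt N\,q=\hat z$. Then*
$$\|q\|^2\le4N^{-3/2}\|\hat z-z\|^2.$$

*Proof* Put $\tau=\sqrt N$. For the run in Step 1, (11), (7), (12) and the Cauchy–Schwarz inequality give
$$\ell(u)\le\sum_{k<N}a_k\langle q,u-\bar w^k\rangle\le\Lambda_N\langle q,u-\hat z\rangle+\chi\|q\|\sqrt{\Lambda_NE}.$$
Since $u-\hat z=-\tau q$, Young's inequality yields
$$2\ell(u)\le-2\Lambda_N(\tau-\chi^2)\|q\|^2+\tfrac12E.$$
On the other hand, the run is short, so (14) gives
$$2\ell(u)\ge\tfrac12E-\|u-z\|^2\ge\tfrac12E-2N\|q\|^2-2\|\hat z-z\|^2.$$
Hence $[\Lambda_N(\tau-\chi^2)-N]\,\|q\|^2\le\|\hat z-z\|^2$. Since $\tau\ge8\chi^2\ge8$, the bracket is at least $(\frac7{16}-\frac18)N\tau\ge N^{3/2}/4$. □

**Lemma 5.2** *The run $w^0=\hat z,w^1,\dots,w^L$ in Step 2 satisfies*
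$$\nu^2LE'\le\tfrac25\|\hat z-z\|^2,\tag{22}$$
$$\|w^k-w^*\|\le3\|z-w^*\|\quad\forall w^*\in\mathcal W^*,\ 0\le k\le L.\tag{23}$$

*Proof* Take $(u,q)$ from Lemma 5.1 and define
$$u^0:=u,\qquad u^{k+1}:=J_1u^k,\qquad q^k:=u^k-u^{k+1},\qquad \delta_k:=\|w^k-u^k\|.$$
Each $(u^{k+1},q^k)$ is a graph pair, and $\|q^k\|\le\|q\|$ by (8) and induction. By (11) and (7),
$$\ell_k(u^{k+1})\le\langle q^k,u^{k+1}-w^k\rangle+\langle q^k,w^k-\bar w^k\rangle.$$
We insert (9) and use the identity
$$\|u^{k+1}-w^k\|^2+2\langle q^k,u^{k+1}-w^k\rangle=\delta_k^2-\|q^k\|^2.$$
Together with (12), this gives
$$\delta_{k+1}^2+\rho_k^2\le\delta_k^2+2\chi\|q\|\rho_k+2\nu\rho_k\delta_{k+1}.$$
By Young's inequality,
$$(1-2\nu^2)\delta_{k+1}^2+\tfrac14\rho_k^2\le\delta_k^2+4\chi^2\|q\|^2.$$
Multiply by $(1-2\nu^2)^k$ and sum over $k<j$, where $j\le L$. We have $\delta_0^2=N\|q\|^2$ and $(1-2\nu^2)^{-1}\le e^{3\nu^2}$. Using $N\le L$ and Lemma 5.1, we obtain
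$$\delta_j^2+\frac14\sum_{k<j}\rho_k^2\le e^{3\nu^2L}(N+4\chi^2L)\|q\|^2\le20\eta\|\hat z-z\|^2,\qquad \eta:=\frac{\chi^2Le^{3\nu^2L}}{N^{3/2}}.\tag{24}$$

Let $\theta:=\nu^2L$. We have $\theta^2\le0.55e^\theta$. By (21), $e^{4\theta}\le\nu^{-1/2}$ and $N^{-3/2}\le8.6\nu^3$. Therefore
$$\theta\eta=\chi^2\theta^2e^{3\theta}\nu^{-2}N^{-3/2}\le5\chi^2\sqrt\nu\le\tfrac1{200}.$$
Since $E'\le\sum_{k<L}\rho_k^2\le80\eta\|\hat z-z\|^2$, this proves (22).

As $\theta\ge0.24$, we also have $\eta\le1/48$, so (24) gives $\delta_k\le0.65\|\hat z-z\|$. By (15),
$$\|\hat z-w^*\|\le1.2\|z-w^*\|,\qquad \|\hat z-z\|\le2.2\|z-w^*\|.$$
By (8), $\|u^k-w^*\|\le\|\hat z-w^*\|$. The triangle inequality now gives (23). □

**Theorem 5.1** *Under (21), the sequence of all iterates of Algorithm 2 converges to a solution of (1).*

*Proof* Take $\mathcal L_i=\frac12\ell+\frac1{16}\ell'$. Condition (16) follows from (13) for the two runs. By (14) and (22), for every $w$,
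$$2\ell(w)\ge-\|w-z\|^2+\tfrac14\|w-\hat z\|^2+\tfrac12E,\qquad 2\ell'(w)\ge-\|w-\hat z\|^2-\tfrac45\|\hat z-z\|^2.$$
Consequently,
$$2\big[\|w-z\|^2+2\mathcal L_i(w)\big]\ge\|w-z\|^2+\tfrac18\|w-\hat z\|^2-\tfrac1{10}\|\hat z-z\|^2+\tfrac12E.$$
The minimum over $w$ of the sum of the first two terms on the right is $\frac19\|\hat z-z\|^2$. The right-hand side is thus at least $\frac12E\ge\frac12(\rho^{(i)})^2$, which proves (17).

By Theorem 3.1, $z^i\to z^\infty\in\mathcal W^*$. The other iterates converge to $z^\infty$ by (15) and (23). □

### 5.3 Convergence Rate

**Theorem 5.2** *Assume (21). After $j$ cycles of Algorithm 2, that is, $t=j(N+L)$ steps,*
$$(\bar w_j-w)^TQ(w)\le\frac{16\|z^0-w\|^2}{\sigma t}\quad\forall w\in\mathcal W.$$
*If $\|z^0-w^*\|\le D$ for some $w^*\in\mathcal W^*$, then $\operatorname{Gap}_D(\bar w_j)\le1936D^2/(\sigma t)$.*

*Proof* The first assertion is (18), since $\Lambda\ge(N+L)/32$. By (15), (20) and (23), $\|\bar w_j-w^*\|\le9D$. Hence $\|z^0-w\|\le11D$ whenever $\|w-\bar w_j\|\le D$. □

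## 6 The Lower Bound

Our instances have two independent groups of variables. The first group is hard to solve, and the second carries a slow rotation. The errors first amplify the rotation, which enlarges the right-hand side of (5). They can then hold the first group at rest until the next correction.

### 6.1 A Family of Instances

Put
$$\omega:=\frac{\nu(1-\mu)}{4(1+\mu)}\le\frac18,\qquad Z:=\frac9{\omega^2},\qquad M:=\frac{4Z}\omega,\qquad D_0:=\frac D{\sqrt{(1+\mu)r}}.$$
Let $p=m=1$, $A=0$, $B=0$, $b=0$, $g=0$, $H=1$, $y^0=1$ and $\lambda^0=0$. We always take $\xi_y=0$, so a step leaves $y$ and $\lambda$ unchanged.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathbf 1$ be the vector of ones. For a monotone, 1-Lipschitz mapping $F$ on $\mathbb R^{n-2}$, define
$$x=D_0(M\mathbf 1+h),\qquad h=(v,\zeta)\in\mathbb R^{n-2}\times\mathbb C,$$
$$f(x):=(1+\mu)rD_0\,\Phi(h),\qquad \Phi(h):=(F(v),\ \mathrm i\omega\zeta).$$
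A unit distance in $h$ corresponds to the $G$-distance $D$.

Let $\tilde h$ have all real coordinates greater than $-M$, and put $\Delta:=h-\tilde h$. Then (2) holds with $\xi_x=(1+\mu)rD_0\,\epsilon$, where
$$\epsilon:=\Delta+\pi-\Phi(\tilde h),\qquad \pi_j:=\frac\mu{1+\mu}\cdot\frac{\Delta_j^2}{M+\tilde h_j}.$$
The criterion (5) becomes
$$|\epsilon|\le4\omega|\Delta|.\tag{25}$$
Subscripts $v$ and $\zeta$ denote the two blocks. The equations of the blocks are independent, so either block can make an *exact move*, in which its part of $\epsilon$ vanishes. We use three observations.

**(a)** In an exact move, $|\Delta_j|\le2|\Phi_j(\tilde h)|$. Indeed, $\Delta_j+\pi_j=\Delta_j(1+\mu x_j/\tilde x_j)/(1+\mu)$.

**(b)** If $|h_j|,|\tilde h_j|\le2Z$, then $\pi_j\le2Z|\Delta_j|/(M-2Z)\le\omega|\Delta_j|$.

**(c)** Let $\bar v$ be the $v$-block of $\bar w\in\mathcal W$. If $|v'-\bar v|\le1$ and the coordinates of $v'$ are at least $-M$, then
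$$\operatorname{Gap}_D(\bar w)\ge D^2(\bar v-v')^TF(v').$$
To see this, test the gap at the point obtained from $\bar w$ by replacing $\bar v$ with $v'$.

The *standard move* of $\zeta$ is $\tilde\zeta:=\zeta/(1+\mathrm i\omega-\omega^2)$ if $|\zeta|\le Z$, and the exact move otherwise.

**Lemma 6.1** *The standard move satisfies*
$$|\epsilon_\zeta|\le2\omega|\Delta_\zeta|,\qquad |\tilde\zeta|\ge\min\{e^{3\omega^2/8}|\zeta|,\ Z/2\},\qquad |\Delta_\zeta|\ge\omega\min\{|\zeta|,\ Z/3\}.$$

*Proof* Let $|\zeta|\le Z$. The number $|1+\mathrm i\omega-\omega^2|^2=1-\omega^2+\omega^4$ lies in $[1/4,\,1-3\omega^2/4]$. Hence $e^{3\omega^2/8}|\zeta|\le|\tilde\zeta|\le2Z$. Moreover,
$$\Delta_\zeta=(\mathrm i\omega-\omega^2)\tilde\zeta,\qquad \epsilon_\zeta=\pi_\zeta-\omega^2\tilde\zeta.$$
Thus $|\Delta_\zeta|\ge\omega|\tilde\zeta|$, and the assertions follow from (b).

Let $|\zeta|>Z$, so that $\Delta_\zeta+\pi_\zeta=\mathrm i\omega\tilde\zeta$. By (a), $|\Delta_\zeta|\le|\tilde\zeta|$, whence $|\tilde\zeta|\ge Z/2$. Taking the real inner product of the equation with $\tilde\zeta$ gives
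$$M\sum_{j=1}^2(\pi_\zeta)_j=\tilde\zeta^T\Delta_\zeta+\frac\mu{1+\mu}|\Delta_\zeta|^2\le2|\tilde\zeta|\,|\Delta_\zeta|.$$
Since $\pi_\zeta\ge0$, it follows that $\omega|\tilde\zeta|\le|\Delta_\zeta|(1+2|\tilde\zeta|/M)$. Therefore $|\Delta_\zeta|\ge\omega/(2/Z+2/M)\ge\omega Z/3$. □

### 6.2 Methods with Corrections

**Theorem 6.1** *Let $T:=1+\lceil8\omega^{-2}\ln(1/\omega)\rceil$ and $l:=2+\min\{t,(K+1)T\}$. For every $(t,K)$-method, there are an instance with $n=2l+2$ and Lipschitz continuous $f$, and outcomes of the steps satisfying (2)–(5), such that*
$$\operatorname{Gap}_D(\bar w)\ge\frac{D^2}{40\,l}.$$

*Proof* We divide the proof into four parts.

*The mapping $F$.* Let $o_1,\dots,o_l\in\mathbb R^{2l}$ be orthonormal vectors, to be chosen later. Put
$$Uv:=\sum_{i<l}(o_i^Tv)\,o_{i+1}-(o_l^Tv)\,o_1,\qquad \beta:=\frac{2o_1}{\sqrt l}.$$
Let $\phi(a):=\min\{a,\max\{4-a,0\}\}$ for $a\ge0$, and let $\psi(v):=\phi(|v|)v/|v|$, with $\psi(0)=0$. Since $\phi$ is 1-Lipschitz and $0\le\phi(a)\le a$, the law of cosines shows that $\psi$ is nonexpansive. Hence so are
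$$V(v):=U\psi(v)+\beta,\qquad S(v):=\tfrac34v+\tfrac14V(v),$$
and $|V(v)|\le4$ for all $v$.

By the contraction principle, $S$ is a bijection. Also $|S(v)-S(v')|\ge|v-v'|/2$. Define $F$ by
$$F(S(v)):=v-S(v)=\tfrac14(v-V(v)).$$
This mapping is 1-Lipschitz. It is monotone because $(a-a')^T(3a+a')\ge0$ for vectors with $|a'|\le|a|$. For $|v|\ge4$, the point $(4v-\beta)/3$ has norm greater than 4 and is mapped by $S$ to $v$. Thus
$$F(v)=(v-\beta)/3\quad\text{for }|v|\ge4.\tag{26}$$
The unit vector $v^*:=l^{-1/2}\sum_{i\le l}o_i$ is fixed by $V$, so $F(v^*)=0$. We start at $h^0=0$, which is within $G$-distance $D$ of a solution.

*The steps.* The corrections divide the computation into at most $K+1$ runs. Each run goes through the following three phases, as far as its length permits.

(i) While $|v|>8$, both blocks move exactly. Consider the exact move of $v$ for the affine mapping in (26). By (a), it satisfies $8<|v|\le\frac53|\tilde v|+\frac43$, so $|\tilde v|>4$. It is therefore the exact move for $F$, and it depends on the orthonormal vectors only through $o_1$.

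(ii) Once $|v|\le8$, the next $T$ steps are called *active*. In them we set $\tilde v:=S(v)$. This keeps $|v|\le8$ and gives $\epsilon_v=\pi_v$. Let $\delta$ be the value of $|\Delta_v|$ at the first active step of the run. Then $\delta\le3$, and $|\Delta_v|\le\delta$ at the later active steps because $S$ is nonexpansive.

If $|\zeta|<\omega\delta$ at the first active step, we set $\tilde\zeta:=\omega\delta$ in that step. By (b),
$$|\epsilon|\le|\pi|+|\Delta_\zeta|+\omega|\tilde\zeta|\le\omega|\Delta|+2\omega\delta+\omega^2\delta\le4\omega|\Delta|.$$
In all other active steps, $\zeta$ makes the standard move, and (25) follows from (b) and Lemma 6.1.

After the first active step, $|\zeta|\ge\omega\delta$. After the $T$th, Lemma 6.1 gives
$$|\zeta|\ge\min\{e^{3\omega^2(T-1)/8}\omega\delta,\ Z/2\}\ge\delta/\omega^2.$$

(iii) In the remaining steps of the run, we set $\tilde v:=v$, and $\zeta$ makes the standard move. Here $\epsilon_v=-F(v)$, and $F(v)$ equals the vector $\Delta_v$ of the last active step. Since $\delta/\omega^2\le Z/3$, Lemma 6.1 shows that the bound $|\zeta|\ge\delta/\omega^2$ persists and that $|\Delta_\zeta|\ge\delta/\omega$. Hence $|\epsilon_v|\le\delta\le\omega|\Delta|$, and (25) holds again.

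*The choice of the orthonormal vectors.* There are at most $l-2$ active steps in all. Fix $o_1$ arbitrarily, and simulate the method. Let $v_j$ be the value of $v$ at the start of the $j$th active step, counted over all runs. At that moment, choose a unit vector $o_{j+1}$ orthogonal to $o_1,\dots,o_j,v_1,\dots,v_j$. Answer the step using
$$U\psi(v_j)=\sum_{i\le j}(o_i^T\psi(v_j))\,o_{i+1}.\tag{27}$$
The answers in phases (i) and (iii), including their errors, involve only vectors that have already been chosen.

When the method outputs $\bar w$, the vector $o_l$ has not yet been chosen. Complete the orthonormal system with vectors orthogonal to all the $v_j$ and to $\bar v$. Each choice is subject to at most $2l-2$ orthogonality conditions, so it is possible in $\mathbb R^{2l}$.

For the completed system, $o_i^Tv_j=0$ whenever $i>j$. Since $\psi(v_j)$ is a multiple of $v_j$, formula (27) is correct. The method is deterministic, so the simulation is its actual computation on the resulting instance. In addition, $o_l^T\bar v=0$.

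*The gap.* If $|\bar v|>8$, take $v':=(1-1/|\bar v|)\bar v$. By (26), $(\bar v-v')^TF(v')\ge5/3$, and (c) gives the result.

Suppose that $|\bar v|\le8$, and put $v^\circ:=2l^{-1/2}\sum_{i<l}o_i$. Then $V(v^\circ)=v^\circ+2l^{-1/2}o_l$. Hence $v^\sharp:=S(v^\circ)$ satisfies
$$v^\sharp=v^\circ+\frac{o_l}{2\sqrt l},\qquad |v^\sharp|\le2,\qquad F(v^\sharp)=-\frac{o_l}{2\sqrt l},\qquad (\bar v-v^\sharp)^TF(v^\sharp)=\frac1{4l}.$$
The point $v':=\bar v+(v^\sharp-\bar v)/10$ is admissible in (c). By monotonicity,
$$(\bar v-v')^TF(v')\ge\tfrac1{10}(\bar v-v^\sharp)^TF(v^\sharp)=\frac1{40l}.$$
This completes the proof. □

### 6.3 Methods without Corrections

The logarithmic factor cannot be gained without a correction.

**Proposition 6.1** *For every $t\ge1$, $\mathcal E(t,0)\ge\omega^2D^2/256$.*

*Proof* Take $n=3$, $h^0=(0,1/2)\in\mathbb R\times\mathbb C$, and
$$F(v)=\frac{\omega^2}{2a}(v-a),\qquad a\in\{1/4,1/2\}.$$
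The solution $(a,0)$ is within unit distance of $h^0$. At every step, keep $v=0$ and let $\zeta$ make the standard move.

By Lemma 6.1, $|\zeta|\ge1/2$ and $|\Delta_\zeta|\ge\omega/2$ at all steps. Thus $\epsilon_v=\omega^2/2\le\omega|\Delta|$, and (25) holds. The observations do not depend on $a$, so neither does the output.

For one of the two values of $a$, we have $|\bar v-a|\ge1/8$. Let $v'$ lie between $\bar v$ and $a$, at distance $1/16$ from $\bar v$. Then $(\bar v-v')F(v')\ge\omega^2/256$, and (c) applies. □

### 6.4 Proof of Theorem 2.1

Write $\Pi:=\nu^{-2}\ln(1/\nu)$. Since $\nu\le1/2$, the number $T$ in Theorem 6.1 satisfies $T\le C_1(\mu)\Pi$. As $\Xi\ge1$, the lower bound for $K\ge1$ follows from Theorem 6.1. For $K=0$, Theorem 6.1 gives $\mathcal E(t,0)\ge D^2/(40(t+2))$, and we combine this with Proposition 6.1.

For the upper bound, take $\sigma=1/2$ and $N_0:=\lfloor1/(4\nu^2)\rfloor\ge1/(8\nu^2)$. In either algorithm, the correction at the end of the last cycle is not needed to form $\bar w_j$.

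Run Algorithm 1 with $N=\min\{t,N_0\}$ for $j=\min\{\lfloor t/N\rfloor,K+1\}$ cycles. This is a $(t,K)$-method, and it takes at least $\frac12\min\{t,(K+1)N_0\}$ steps. This number is at least $\Xi/(16\ln(1/\nu_0))$ if $K=0$, if $t<2N_0$, or if $\nu>\nu_0$. In these three cases Theorem 4.1 gives the upper bound, because $\nu_0$ depends only on $\mu$ and $\kappa$.

In the remaining case, $K\ge1$, $t\ge2N_0$ and $\nu\le\nu_0$. Run $j$ cycles of Algorithm 2 with
$$N=N_0,\qquad L=\min\{t-N_0,\lfloor\Pi/8\rfloor\},\qquad j=\min\{\lfloor t/(N+L)\rfloor,\lceil K/2\rceil\}.$$
Condition (21) holds, and the method makes at most $2j-1\le K$ corrections. Its number of steps satisfies
$$t\ge j(N+L)\ge\tfrac1{16}\min\{t,K\Pi\}\ge\Xi/48.$$
Theorem 5.2 gives the upper bound. □

## 7 Conclusions

For ADMM with LQP regularization and a relative tolerance $\nu\le1/2$, we have determined the best worst-case gap of deterministic methods, up to constants depending on $\mu$ and $\kappa$. Without corrections, only about $\nu^{-2}$ iterations can be guaranteed to be useful. Each correction adds about $\nu^{-2}\ln(1/\nu)$ more.

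Algorithm 1 has moderate constants and applies to every $\nu\le1/2$. The threshold $\nu_0$ of Algorithm 2 is very small and has not been optimized, so the role of that algorithm here is to identify the exact order. The lower bound uses adversarial errors and a dimension that grows with the budget of the method. It does not cover randomized methods, a fixed dimension, or the errors of a particular inner solver.
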